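# Smoothed Tensor Decomposition with Arbitrary Weights Is Hard Beyond Rank $n^{\ell/2}$, Assuming Tensor PCA Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor methods can learn models with many more components than dimensions, provided the components are slightly perturbed. For tensors of order $\ell$, known polynomial time algorithms stop at rank about $n^{\ell/2}$, although decompositions stay unique up to rank about $n^{\ell-1}$. We explain this gap by a reduction that applies to all algorithms. We study the smoothed model in which the components carry arbitrary weights and the goal is to recover the heavy ones from a slightly noisy tensor.

Assuming the standard conjecture on tensor PCA, we show that at rank $n^{\ell/2+\delta}$ no polynomial time algorithm finds even one component. This holds for uniformly random components and noise as small as $2^{-n^{\Omega(\delta)}}$. The hard weights decay geometrically down to the noise level. We also give an algorithm for arbitrary weights and rank $\Omega(n^{\lfloor \ell/2\rfloor})$. So for even $\ell$, under the conjecture, the threshold exponent is exactly $\ell/2$. The same threshold holds for learning smoothed multi-view mixtures with arbitrary mixing weights.

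Finally, we show unconditionally that any algorithm for this weighted model yields polynomial size circuits that certify rank lower bounds. The certified rank is within a constant factor of the algorithm's rank, and the certificates exclude every decomposition with polynomially bounded terms.

## 1 Introduction

### 1.1 Background

The moments of many latent variable models have the form
$$T=\sum_{i=1}^R w_i\, a_i^{(1)}\otimes\cdots\otimes a_i^{(\ell)},\qquad a_i^{(j)}\in\mathbb R^n,$$
and learning the model amounts to recovering the terms from an estimate of $T$. The problem is hard in the worst case. Bhaskara, Charikar, Moitra and Vijayaraghavan [BCMV14] showed that it becomes tractable for $R\le n^{\lfloor(\ell-1)/2\rfloor}/2$ when each vector is randomly perturbed. Their algorithm tolerates inverse polynomial noise, so it can be run on polynomially many samples.

How large can $R$ be? Generic decompositions are unique up to rank $\Omega(n^{\ell-1})$ [BCO14], but algorithms fall well short of this.

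- For even $\ell$, robust versions of the FOOBI algorithm [DCC07] reach rank $\Omega(n^{\ell/2})$ in the smoothed model [MSS16, BCPV19].
- For $\ell=3$, one can reach $n^{3/2}/\mathrm{polylog}(n)$ for random components [GM15, MSS16] and $(2-\epsilon)n$ for generic ones [KMW24].
- Recent work exceeds $n^{3/2}$ for random components at the price of superpolynomial time [BST26].

The published evidence that these limits are inherent concerns restricted classes of algorithms. Wein [Wei23] proved that low-degree polynomials fail above rank $n^{\ell/2}$ for random components. Kothari, Moitra and Wein [KMW24], extending [EGOW18], proved lower bounds for flattenings. We know of no earlier reduction from a standard problem that applies when the noise is an arbitrarily small inverse polynomial.

There is a natural obstacle to such a reduction. Standard hard problems are very noisy. A reduction would have to turn them into tensors that are almost exactly of low rank, with generic components, without knowing those components. We get around this by using the weights.

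### 1.2 Our Results

Throughout, $\ell\ge3$ is a constant, $N=n^\ell$, and $n$ is large. Tensors carry the Frobenius norm, and $G$ denotes a tensor with independent standard Gaussian entries. We use the following weighted form of the model of [BCMV14].

- An adversary chooses weights $w_i\in[0,1]$ and vectors of norm at most one.
- Each vector receives independent noise $\mathcal N(0,\frac{\rho^2}{n}I)$ and is rescaled to a unit vector $a_i^{(j)}$. Put $t_i=a_i^{(1)}\otimes\cdots\otimes a_i^{(\ell)}$.
- We observe $T+E$, where $T=\sum_{i\le R}w_it_i$.

**Definition 1.1.** An algorithm *decomposes smoothed tensors of rank $R$* if, for some polynomial $Q$, the following holds for all $\rho,\varepsilon\in(0,1]$ and all choices of the adversary. Whenever $\|E\|\le 1/Q(n/\rho\varepsilon)$, it runs in time $Q(n/\rho\varepsilon)$. With probability at least $2/3$ it outputs tensors $(\tau_i)_{i\in I}$, for some $I\subseteq[R]$, such that $\|\tau_i-w_it_i\|\le\varepsilon$ for $i\in I$ and $w_i<\varepsilon$ for $i\notin I$.

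Thus components lighter than $\varepsilon$ may be ignored, but they must not prevent recovery of the others.

A *random spike* $t$ is a tensor product of $\ell$ independent uniform unit vectors. *Tensor PCA at strength $\Lambda$* [RM14] is the problem of distinguishing $\Lambda t+G$ from $G$, with both error probabilities at most $0.01$. Spectral methods succeed for $\Lambda\gg n^{\ell/4}$, and exhaustive search succeeds for $\Lambda\gg\sqrt n$.

**Conjecture 1.2 (tensor PCA).** For every $\delta>0$, no polynomial time algorithm solves tensor PCA at a strength $\Lambda\le n^{\ell/4-\delta}$.

For this prior or close variants, the conjecture is supported by sum-of-squares and low-degree lower bounds [HKP+17, KWB19] and by reductions from hypergraphic planted clique [ZX18, BB20]. Our main result is an unconditional reduction.

**Theorem 1.3.** Fix $\gamma\in(0,1/2]$ and let $n\le R\le N$. There is an efficiently samplable distribution of weights $w\in[0,1]^R$, with $\max_iw_i=1$ with high probability, that has the following property. Let $T=\sum_iw_it_i$ with independent random spikes $t_i$. Suppose an algorithm runs in time $S$ on input $T+2^{-n^\gamma}G$ and outputs at most $N$ unit tensors. Suppose that with probability at least $1/2$, some output $u$ has $|\langle u,t_i\rangle|\ge1/2$ for some $i$ with $w_i>0$. Then tensor PCA at strength
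$$\Lambda=n^{\gamma}\sqrt{N/R}$$
can be solved in time $\mathrm{poly}(n)\cdot S$.

The obstruction is computational. For $R\le n^{\ell-1-\delta}$, exhaustive search finds a component of this tensor (Proposition B.1). Nor do unequal weights alone make the problem hard:

**Theorem 1.4.** There is a constant $c_\ell>0$ and an algorithm that decomposes smoothed tensors of rank $c_\ell n^{\lfloor\ell/2\rfloor}$. It succeeds with probability at least $1-1/n$, even if the weights are chosen after the perturbation.

**Corollary 1.5.** Assume Conjecture 1.2. For every $\delta>0$, no algorithm decomposes smoothed tensors of rank $n^{\ell/2+\delta}$, even for a single constant or inverse polynomial value of $\rho$. For even $\ell$, the largest rank that can be handled is therefore $n^{\ell/2\pm o(1)}$.

Indeed, if the adversary's vectors are uniform on the sphere, then the $t_i$ are random spikes for every $\rho$. We may assume $\delta\le1$ and apply Theorem 1.3 with $\gamma=\delta/4$.

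Theorem 1.3 also applies to superpolynomial $S$. For $\ell=3$ it maps rank $n^{3/2}D^{1/2}$ to strength $n^{3/4+\gamma}D^{-1/4}$. Up to the factor $n^\gamma$, these are the known limits of time $n^{\tilde O(D)}$ for the symmetric versions of decomposition [BST26] and tensor PCA [WEM19].

#### Multi-view Models (Section 4)

In an $\ell$-view mixture with $k$ components, we draw a component according to the mixing weights. We then draw $\ell$ independent symbols from $[n]$, the $j$th from a distribution $\mu_i^{(j)}$. In the smoothed version, each $\mu_i^{(j)}$ is $\rho$-perturbed and rescaled to sum to one. We consider parameters for which the entries stay nonnegative with high probability.

**Theorem 1.6.** Consider smoothed $\ell$-view mixtures with arbitrary mixing weights.

1. If $k\le c_\ell n^{\lfloor\ell/2\rfloor}$, every component of weight at least $\varepsilon$ can be learned to accuracy $\varepsilon$ with $\mathrm{poly}(n,1/\rho,1/\varepsilon)$ time and samples.
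2. Assume Conjecture 1.2, and let $k=n^{\ell/2+\delta}$ and $\rho=n^{-4\ell}$. No polynomial time algorithm outputs, with probability $2/3$, a list containing a vector within $\ell_1$ distance $1/10$ of the first view of every component of weight at least $n^{-4\ell}$.

#### Odd Order and Rank Certificates (Section 5)

For odd $\ell$, a factor $\sqrt n$ separates Theorem 1.4 from Corollary 1.5. Our last result shows what an algorithm in this range would have to accomplish.

**Theorem 1.7.** Suppose some algorithm decomposes smoothed tensors of rank $R=R(n)\le N$. Then for every $b\ge0$ there are constants $L,m$ and polynomial size randomized circuits on $(\mathbb R^{mn})^{\otimes\ell}$ such that:

1. *every* sum of at most $(R-1)/L$ rank one terms of norm at most one is accepted with probability at least $0.99$;
2. for *every* tensor $Y$, the tensor $Y+n^{-b}G$ is rejected with probability at least $0.99$.

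The first condition is a worst-case guarantee, with no perturbation in it. For $\ell=3$ and large $b$, all efficient certificates that we know of stop at rank $O(n)$. This includes the recent ones that go beyond linear flattenings [DM26, Lov26]. An algorithm meeting Definition 1.1 at any rank $\omega(n)$ would break this barrier for decompositions with bounded terms.

**Remark 1.8 (scope).** Our lower bounds need light components. They do not cover equal weights, exact inputs, or algorithms whose noise tolerance may shrink with the smallest weight. In particular they do not cover the unweighted model of [BCMV14], where the perturbation itself keeps every term from being too small. The bound of [Wei23] is incomparable with ours: it allows nearly equal weights and no noise, but applies only to low-degree polynomials. The failure probability in Theorem 1.4 is inverse polynomial, while in [BCMV14] it is exponentially small.

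### 1.3 Our Approach

A spike below the tensor PCA threshold cannot be detected. One may hope that a sum of many such spikes looks like additional Gaussian noise. A spike of strength $\lambda$ adds variance $\lambda^2/N$ to each entry, so about $N/\lambda^2$ spikes should double the noise level. At $\lambda\approx n^{\ell/4}$ this is $n^{\ell/2}$ spikes.

The doubled noise can hide spikes that are twice as strong, and these double the noise again. After $L$ levels of this *ladder*, the noise has grown by a factor $2^L$, while the rank has grown only by a factor $L$. Thus exponentially small noise can end up hiding the heaviest component.

The hope as stated is false. A sum of $n^{\ell/2}$ spikes is not close to Gaussian even for low-degree tests. Moreover, Conjecture 1.2 only excludes large distinguishing advantage, which does not survive a hybrid argument over polynomially many spikes. We fix both problems at once.

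We use spikes of strengths $\lambda,2\lambda,\dots,K\lambda$, and convert only *part* of their effect into Gaussian noise. We do so by changing the numbers of spikes of each strength in a way that lowers the second moment of the strengths and preserves the moments of order $4,6,\dots,2K$. We then show that any test that notices this exchange, even with tiny advantage, can be boosted to solve tensor PCA.

Moment matching is a familiar tool in statistical query lower bounds [DKS17]. Using a noise operator to show that efficient tests gain little beyond their low-degree part is an idea of Nagda and Raghavendra [NR25] for planted clique. Boosting a weak test by rerandomizing a stronger instance follows Hirahara and Shimizu [HS24]. Our contribution is the exchange of spikes for noise and its iteration along the ladder.

As is customary for such reductions, we count operations on real numbers and allow exact Gaussian sampling.

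## 2 Prior Algorithms, and Light Components

FOOBI and its relatives [DCC07, MSS16, BCPV19, JLV23, BESV24] first compute the row space of a flattening of $T$. They then find the rank one elements of that space by linearizing the $2\times2$ minors. With arbitrary weights the flattening need not have a singular value gap, so its row space cannot be estimated. We keep the minors, and replace the row space by a semidefinite program.

Let $m=\lceil\ell/2\rceil\ge2$. For each $j\in\{2,\dots,\ell\}$, fix a set $J_j$ of $m$ modes containing $1$ and $j$. Given such a set, write $t_i=x_i\otimes y_i$, where $y_i$ is the product over the modes in the set. Write $y_i=p_i\otimes q_i$ with $p_i=a_i^{(1)}$, and put $p\wedge p'=p\otimes p'-p'\otimes p$.

**Lemma 2.1.** Let $R\le 3^{-\ell}n^{\lfloor\ell/2\rfloor}/5$. For some $\kappa=(n/\rho)^{O(\ell^2)}$, with probability at least $1-1/n$ the following hold for every $J_j$.

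1. The matrix with columns $x_i$ has least singular value at least $1/\kappa$.
2. The matrix with columns $(p_i\wedge p_{i'})\otimes(q_i\wedge q_{i'})$, $i<i'$, has least singular value at least $1/\kappa$.
3. $|p_i(1)p_{i'}(2)-p_i(2)p_{i'}(1)|\ge1/\kappa$ for all $i\ne i'$.

The proof is in Appendix A.

**Proof of Theorem 1.4.** Assume the conclusions of Lemma 2.1. View $T=\sum_iw_ix_iy_i^{\top}$ and $\widehat T=T+E$ as matrices. Let $\Phi$ be the linear map with
$$\Phi\big((p\otimes q)(p'\otimes q')^{\top}\big)=(p\wedge p')\otimes(q\wedge q').$$
Its norm is at most $4$. For a small constant $c$ depending on $\ell$, set $B=\kappa/\varepsilon$ and $\delta=c\varepsilon^3/(R^2\kappa^5)$. Suppose $\|E\|\le\delta/(24B^2R)$.

For a unit vector $v$ supported on the first two coordinates, consider the following program in $Z$, where $M=\widehat T^{\top}Z\widehat T$:
$$Z\succeq0,\quad \operatorname{tr}Z\le B^2,\quad |\operatorname{tr}M-1|\le\delta,\quad \|\Phi(M)\|\le\delta,\quad \langle vv^{\top}\otimes I,M\rangle\le\delta. \tag{1}$$
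The first two constraints imply that $M$ is within $\delta/8$ of $M_0=T^{\top}ZT$ in trace norm. We solve (1) for every $J_j$ and every $v$ in a $(\sqrt\delta/2)$-net of the circle.

*Heavy components give solutions.* Let $w_i\ge\varepsilon$. By part 1 of the lemma, some $z$ with $\|z\|\le B$ satisfies $T^{\top}z=y_i$. Some $v$ in the net has $\langle v,p_i\rangle^2\le\delta/4$. Then $Z=zz^{\top}$ satisfies (1) with $\delta/2$ in place of $\delta$. This slack lets the ellipsoid method find a solution in polynomial time.

*Every solution isolates one component.* We have $M_0=\sum_{i,i'}\alpha_{ii'}y_iy_{i'}^{\top}$, where $\alpha_{ii'}=w_iw_{i'}x_i^{\top}Zx_{i'}$ is positive semidefinite. The map $\Phi$ kills the diagonal terms, so part 2 gives $\sum_{i\ne i'}|\alpha_{ii'}|\le2R\kappa\delta$. Hence
$$\Big|\sum_i\alpha_{ii}-1\Big|\le4R\kappa\delta,\qquad \sum_i\alpha_{ii}\langle v,p_i\rangle^2\le4R\kappa\delta .$$
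Let $i$ minimize $|\langle v,p_i\rangle|$. This index does not depend on $J_j$. By part 3, every other index has $|\langle v,p_{i'}\rangle|\ge1/(2\kappa)$. So $\alpha$ is within $\delta_1=40R\kappa^3\delta$ of $e_ie_i^{\top}$ in entrywise $\ell_1$ norm. It follows that $M$ is within $2\delta_1$ of $y_iy_i^{\top}$ in trace norm.

*Recovering the term.* Suppose solutions are found at $v$ for all the $J_j$. The top eigenvectors of the partial traces of the matrices $M$ give every $\pm a_i^{(j)}$ to within $O(\delta_1)$. From these, form estimates $\hat x,\hat y$ for the set $J_2$. The solution $Z$ for that set satisfies
$$x_i^{\top}ZTy_i=\frac1{w_i}\sum_{i'}\alpha_{ii'}\langle y_{i'},y_i\rangle=\frac{1\pm\delta_1}{w_i}.$$
Therefore $(\hat x\otimes\hat y)/(\hat x^{\top}Z\widehat T\hat y)$, which does not depend on the signs, is within $O(B^2R\delta_1)\le\varepsilon$ of $w_it_i$.

Finally, the vectors $\pm p_i$ for different $i$ are $1/\kappa$ apart by part 3, and $\delta_1\ll1/\kappa$. So we can recognize repeated indices and keep one estimate for each. ∎

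## 3 Low Rank Tensors Amplify Noise

Fix $\gamma$ and $R$ as in Theorem 1.3, and set
$$\Lambda=n^\gamma\sqrt{N/R},\quad \Lambda_1=\frac{\Lambda}{\log n},\quad \lambda=\Lambda n^{-\gamma/4},\quad K=\lceil40\ell/\gamma\rceil,\quad L=\lceil n^\gamma\rceil+1.$$
Note that $n^\gamma\le\Lambda\le N$. Let $c\in\mathbb R^K$ be the solution of the Vandermonde system
$$\sum_{j=1}^Kc_jj^2=1,\qquad \sum_{j=1}^Kc_jj^{2k}=0\quad(2\le k\le K). \tag{2}$$
It does not depend on $n$. Put $s_*=3N/\lambda^2=3Rn^{-3\gamma/2}$ and $M=s_*\|c\|_\infty$. Then $M\to\infty$, and both $KLM$ and $Ls_*$ are $O(Rn^{-\gamma/2})$.

For $s\in[0,s_*]$, define a random tensor $X(s)$ as follows. For each $j\in[K]$, draw a Poisson number of independent random spikes, with mean $M-sc_j\ge0$, and multiply them by $j\lambda$. Let $X(s)$ be the sum of all of them. Write $X=X(0)$. Let $Y=\sum_{h<L}2^hY_h$, where $Y_0,\dots,Y_{L-1}$ are independent copies of $X(s_*)$.

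Our main technical theorem says that a ladder of copies of $X$ turns the noise $G$ into $2^LG$. A *test* is a randomized algorithm with output in $\{0,1\}$.

**Theorem 3.1.** Let $\widetilde X_0,\dots,\widetilde X_{L-1}$ be independent, efficiently samplable tensors with $d_{TV}(\widetilde X_h+G,\,X+G)\le\zeta$. Suppose a test $F$ satisfies
$$\Big|\mathbb E F\Big(\sum_{h<L}2^h\widetilde X_h+G\Big)-\mathbb E F\big(Y+2^LG\big)\Big|\ge L\zeta+\frac1{8N}.$$
Then tensor PCA at strength $\Lambda$ can be solved in polynomial time with calls to $F$.

We prove it after two lemmas. We use the Ornstein–Uhlenbeck operator
$$U_\theta f(y)=\mathbb Ef(\theta y+\sqrt{1-\theta^2}\,G).$$
It multiplies the degree $k$ Hermite part $f_k$ of $f$ by $\theta^k$. It is also hypercontractive: $\|U_\theta f\|_2\le\|f\|_{1+\theta^2}$ [Nel73].

### 3.1 Boosting a Weak Test

**Lemma 3.2.** Let $p\ge n^{-O(1)}$. Suppose a test $B$ accepts $\Lambda_1t+G$ with probability at least $p$, and accepts $G$ with probability $o(p)$. Then $O(1/p)$ calls to $B$ solve tensor PCA at strength $\Lambda$.

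**Proof.** Let $r=1/\log n$. On input $y$, run $B$ on $\lceil10/p\rceil$ tensors of the form $O(ry+\sqrt{1-r^2}\,G')$. Each run uses a fresh $G'$ and a fresh map $O$ that rotates every mode independently and uniformly. Accept if any run accepts.

If $y=G$, each of these tensors is standard Gaussian, so we accept with probability $o(1)$.

Now let $y=\Lambda t+G$ and fix $t$. Put $\psi(x)=\Pr[B(O(\Lambda_1t+x))=1]$. Since $Ot$ is a random spike, $\psi$ has Gaussian mean $p'\ge p$. Given $G$, the runs are independent and each accepts with probability $U_r\psi(G)$. Since $0\le\psi\le1$, hypercontractivity gives
$$\mathbb E(U_r\psi)^2\le (p')^{2/(1+r^2)}\le(p')^2p^{-2r^2}=(1+o(1))(p')^2 .$$
By Chebyshev's inequality, $U_r\psi(G)\ge p/2$ with probability $1-o(1)$. So we accept with probability at least $1-e^{-5}-o(1)>0.99$. ∎

The bound on the false acceptance probability used only the assumption on $B(G)$. We will use this fact to run two such procedures side by side.

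### 3.2 Exchanging Spikes for Variance

For a test with acceptance probability $f(y)$, define
$$D(f)=\sum_{j=1}^Kc_j\big(\mathbb Ef(j\lambda t+G)-\mathbb Ef(G)\big)-\frac{\lambda^2}{2N}\,\mathbb E\big[f(G)(\|G\|^2-N)\big].$$
The sum measures the effect of adding spikes at the signed rates $c_j$. The last term measures the effect of adding variance at rate $\lambda^2/N$, because
$$\frac{d}{dv}\Big|_{v=1}\mathbb Ef(\sqrt v\,G)=\frac12\,\mathbb E\big[f(G)(\|G\|^2-N)\big]. \tag{3}$$

**Lemma 3.3.** If $|D(f)|\ge N^{-3}$, then tensor PCA at strength $\Lambda$ can be solved with polynomially many calls to the test.

**Proof.** Let $\theta=\lambda/\Lambda_1$, so that $K\theta\le n^{-\gamma/8}$. Define
$$g=\sum_{j=1}^Kc_j\Big(\frac{U_{j\theta}f+U_{-j\theta}f}{2}-f_0\Big)-\theta^2f_2 .$$

*The function $g$ is tiny on pure noise.* It has no odd Hermite parts. By (2), its even parts of degree at most $2K$ vanish as well. Since $\|f\|_2\le1$,
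$$\|g\|_2^2\le\|c\|_1^2(K\theta)^{4K}\le\|c\|_1^2N^{-20}. \tag{4}$$

*Its mean on a planted instance is $D(f)$.* Let $y=\Lambda_1t+G$. As $t$ and $-t$ have the same law, $\mathbb E\,U_{\pm j\theta}f(y)=\mathbb Ef(j\lambda t+G)$. Regarding tensors as vectors in $\mathbb R^N$, we have
$$f_2(y)=\mathbb E_z[f(z)k(y,z)],\qquad k(y,z)=\tfrac12\langle yy^{\top}-I,\;zz^{\top}-I\rangle,$$
where $z$ is standard Gaussian. Since $\mathbb E\,tt^{\top}=I/N$, we have $\mathbb E[yy^{\top}-I]=(\Lambda_1^2/N)I$. So $\theta^2\,\mathbb Ef_2(y)=\frac{\lambda^2}{2N}\mathbb E[f(z)(\|z\|^2-N)]$, and $\mathbb Eg(y)=D(f)$.

*Estimating $g$.* Draw $z$ and a uniform sign $\epsilon$, and form
$$\xi=\sum_jc_j\Big(f\big(\epsilon j\theta y+\sqrt{1-j^2\theta^2}\,z\big)-f(z)\Big)-\theta^2f(z)k(y,z),$$
replacing each value of $f$ by one run of the test. Then $\mathbb E[\xi\mid y]=g(y)$. Also
$$\mathbb E_zk(y,z)^2=\tfrac12\|yy^{\top}-I\|^2\le\tfrac12(\|y\|^4+N).$$
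As $\Lambda_1\le N$, it follows that $\mathbb E\xi^2\le N^5$, both for $y=G$ and for $y=\Lambda_1t+G$.

Let $\hat g$ be the average of $N^{24}$ independent draws of $\xi$ for the same $y$. Let $B$ accept if $|\hat g|\ge N^{-3}/2$.

On $\Lambda_1t+G$ we have $\mathbb E|\hat g|\ge N^{-3}$ and $\mathbb E\hat g^2\le N^5$. By the Paley–Zygmund inequality, $B$ accepts with probability at least $N^{-11}/4$. On $G$, (4) gives $\mathbb E\hat g^2\le\|g\|_2^2+N^{-19}\le2N^{-19}$. So $B$ accepts with probability at most $8N^{-13}$. Now apply Lemma 3.2. ∎

### 3.3 Climbing the Ladder (Proof of Theorem 3.1)

For $s\in[0,s_*]$, let
$$Z_s=X(s)+\sqrt{1+s\lambda^2/N}\;G .$$
Then $Z_0=X+G$ and $Z_{s_*}=X(s_*)+2G$. For $0\le h<L$, put
$$W_h=\sum_{h'<h}2^{h'}Y_{h'}+\sum_{h'>h}2^{h'}\widetilde X_{h'},\qquad \varphi_h(s)=\mathbb EF(W_h+2^hZ_s),$$
with all summands independent.

These hybrids connect the two distributions in the theorem:

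- $\varphi_0(0)$ is within $\zeta$ of $\mathbb EF(\sum_h2^h\widetilde X_h+G)$.
- $\varphi_h(s_*)$ is within $\zeta$ of $\varphi_{h+1}(0)$. The two hybrids differ only in that the first has $2^{h+1}(\widetilde X_{h+1}+G)$ where the second has $2^{h+1}(X+G)$.
- $\varphi_{L-1}(s_*)=\mathbb EF(Y+2^LG)$.

Hence
$$\Big|\sum_{h<L}\big(\varphi_h(s_*)-\varphi_h(0)\big)\Big|\ge\frac1{8N}. \tag{5}$$

Define
$$f_{h,s}(y)=\mathbb EF\Big(W_h+2^h\big(y+X(s)+\sqrt{s\lambda^2/N}\;G'\big)\Big),$$
so that $\varphi_h(s)=\mathbb Ef_{h,s}(G)$. If $P$ is Poisson with mean $\mu$ and $\psi$ is bounded, then $\frac{d}{d\mu}\mathbb E\psi(P)=\mathbb E[\psi(P+1)-\psi(P)]$. As $s$ grows, the $j$th Poisson mean changes at rate $-c_j$ and the variance grows at rate $\lambda^2/N$. Together with (3), this gives
$$\varphi_h'(s)=-D(f_{h,s}).$$

Let $f$ be the average of $f_{h,s}$ over uniform $h$ and $s$. It is the acceptance probability of a test that makes one call to $F$. Since $D$ is linear and $Ls_*\le N$, (5) gives
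$$|D(f)|\ge\frac1{8NLs_*}\ge N^{-3}.$$
Lemma 3.3 completes the proof. ∎

### 3.4 No Component Can Be Found (Proof of Theorem 1.3)

Let $X_0,\dots,X_{L-1}$ be independent copies of $X$, and let
$$T=\frac{1}{K\lambda2^{L-1}}\sum_{h<L}2^hX_h .$$
The number of spikes is Poisson with mean $KLM=o(R)$. We condition on it being at most $R$, and pad with zero weights. This defines the distribution of $w$. Since $M\to\infty$, some weight equals one with high probability.

Let $H=\sum_h2^hX_h+G$. We have $1/(K\lambda2^{L-1})\le2^{-n^\gamma}$. So, by rescaling and adding noise, the assumed algorithm gives an algorithm $\mathcal A$ whose input is $H$. Say that $\mathcal A$ *finds* $t$ if some output $u$ has $|\langle u,t\rangle|\ge1/2$. Even without the conditioning, $\mathcal A(H)$ finds one of the spikes of $H$ with probability at least $1/3$.

Let $\omega=j\lambda2^h$ for a uniform pair $(j,h)$, and let $t$ be a new random spike. The Poisson identity $\mathbb E[P\psi(P)]=\mu\,\mathbb E\psi(P+1)$ shows that the expected number of spikes found by $\mathcal A(H)$ equals
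$$KLM\cdot\Pr[\mathcal A(\omega t+H)\text{ finds }t].$$
So this probability is at least $1/(3N)$.

Let $F(y)$ be the test that samples $(\omega,t)$ and accepts if $\mathcal A(\omega t+y)$ finds $t$. If $\mathbb EF(Y+2^LG)\le1/(6N)$, then Theorem 3.1 applies with $\zeta=0$, and we are done. Otherwise,
$$\Pr[\mathcal A(\omega t+Y+2^LG)\text{ finds }t]\ge\frac1{6N}. \tag{6}$$

In this case we build a test $B$. Given $y$, draw a Gaussian tensor $z$ and set $y_\pm=(y\pm z)/\sqrt2$. If $y=\Lambda_1t+G$, these are two observations of $t$ at strength $\Lambda_1/\sqrt2$ with independent noise. Sample $\omega$ and $Y$, and put $\theta=\sqrt2\,\omega/(2^L\Lambda_1)$. Note that $\theta\le K\lambda/\Lambda_1<1$. Run $\mathcal A$ on
$$Y+2^L\big(\theta y_++\sqrt{1-\theta^2}\,G'\big),$$
and accept if some output $u$ has $|\langle u,y_-\rangle|\ge\Lambda_1/4$.

If $y=\Lambda_1t+G$, the input to $\mathcal A$ has the law in (6). When $u$ finds $t$, the signal in $\langle u,y_-\rangle$ has magnitude at least $\Lambda_1/(2\sqrt2)$. The independent noise has the same sign with probability $1/2$. So $B$ accepts with probability at least $1/(12N)$.

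If $y=G$, then $y_-$ is independent of the outputs. So $B$ accepts with probability at most $2Ne^{-\Lambda_1^2/32}=n^{-\omega(1)}$. Lemma 3.2 now applies.

We need not know which case holds. Both procedures accept $G$ with probability $o(1)$ in either case, so we run both and accept if either does. ∎

## 4 Learning Multi-view Mixture Models

The joint distribution of the $\ell$ views is the tensor $\sum_iw_i\,\mu_i^{(1)}\otimes\cdots\otimes\mu_i^{(\ell)}$.

**Proof of Theorem 1.6(1).** The empirical distribution estimates this tensor to any inverse polynomial accuracy. Normalizing the vectors in $\ell_2$ multiplies each weight by a factor in $[N^{-1/2},1]$. Theorem 1.4 allows the weights to depend on the perturbation, so it recovers the terms to accuracy $\mathrm{poly}(\varepsilon/n)$. The sum of the entries of a term is $w_i$, and its marginals are the vectors $w_i\mu_i^{(j)}$. ∎

For the lower bound, we must write the ladder using probability vectors and then perturb them. The perturbation of each level will be hidden by the noise produced by the levels below it.

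**Proof of Theorem 1.6(2).** We may assume $\delta\le1$. Use the parameters of Section 3 with $R=\lfloor k/2^\ell\rfloor$ and $\gamma=\delta/4$. Then $\Lambda\le n^{\ell/4-\delta/5}$. Suppose a learner exists.

*One level.* Sample $X$. With probability $1-e^{-\Omega(\sqrt n)}$ it has at most $R/L$ spikes; otherwise replace it by zero. Let $\mathbf 1$ be the all-ones vector. For a spike $t=\bigotimes_ja^{(j)}$ of strength $\omega$, we have
$$\sum_{\epsilon\in\{\pm1\}^\ell,\ \prod_j\epsilon_j=1}2\omega\bigotimes_j\Big(\mathbf 1+\frac{\epsilon_j}{2}a^{(j)}\Big)=2^\ell\omega\,\mathbf 1^{\otimes\ell}+\omega t .$$
Let $W=2^\ell K\lambda R=O(N^2)$. Sum this identity over the spikes, and add one more nonnegative multiple of $\mathbf 1^{\otimes\ell}$. This writes $W\mathbf 1^{\otimes\ell}+X$ as a nonnegative combination of products of probability vectors. All entries of these vectors are at least $1/(3n)$, and the total mass is at most $2WN$.

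Perturb the probability vectors, keeping the masses fixed, and call the result $W\mathbf 1^{\otimes\ell}+\widetilde X$. Except with exponentially small probability, each vector stays positive and moves by $O(\rho\sqrt n)$ in $\ell_1$. Shifting $G$ by a tensor $A$ changes its law by at most $\|A\|$ in total variation. Hence
$$\zeta:=d_{TV}(\widetilde X+G,\,X+G)\le O(WN\rho\sqrt n)+e^{-\Omega(\sqrt n)}=o(1/L).$$

*The mixture.* Take independent copies $\widetilde X_0,\dots,\widetilde X_{L-1}$. Add a target component $\tau$ of mass $2^L/100$. Before perturbation, its first view is proportional to $\mathbf 1+a/2$ for a uniform $a\in\{\pm1\}^n$, and its other views are uniform. Let
$$P=\tau+(2^L-1)W\mathbf 1^{\otimes\ell}+\sum_{h<L}2^h\widetilde X_h .$$
After normalization, $P$ is a smoothed mixture with at most $2^{\ell-1}R+L+1\le k$ components. The mixing weight of the target is $\Omega(1/(WN))\ge N^{-4}$.

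*The test.* On input $y$, the test $F$ samples $\tau$ and forms $\tau+(2^L-1)W\mathbf 1^{\otimes\ell}+y$. It replaces negative entries by zero, normalizes, and runs the learner on samples from the result. It accepts if some output is within $1/10$ of the first view of $\tau$.

If $y=\sum_h2^h\widetilde X_h+G$, each sample is within $O(N2^{-L})$ in total variation of a sample from $P$. The learner uses polynomially many samples, so $F$ accepts with probability at least $2/3-o(1)$.

If $y=Y+2^LG$, removing $\tau$ changes the law of the learner's input by at most $\|\tau\|/2^L\le0.01$. The outputs are then independent of $a$. Any fixed vector is within $1/10$ of the target's first view with probability $e^{-\Omega(n)}$. This is because, independently for each coordinate, it misses $(1+a_x/2)/n$ by at least $1/(2n)$ with probability at least $1/2$. So $F$ accepts with probability at most $0.01+o(1)$.

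Theorem 3.1 now contradicts Conjecture 1.2. ∎

## 5 Decomposition Certifies Rank

The ladder can be built from any low rank tensors, not only from random spikes. If a decomposition algorithm exists, then no distribution of low rank tensors can amplify noise. A minimax argument, as in the hard-core lemma [Imp95], turns this into one test that works for all of them.

**Proof of Theorem 1.7.** Set
$$\sigma=n^{-b}/N,\qquad \rho=\sigma/N^2,\qquad w_*=n\sigma/100,\qquad \varepsilon=w_*/10.$$
For these parameters the algorithm runs in polynomial time and tolerates noise of some inverse polynomial norm $\eta$. Choose a constant $L\ge2$ with $2\sqrt N\sigma n^{1-L}\le\eta$, and let $\Delta=1/(2L)$.

Let $\mathcal X\subset(\mathbb R^n)^{\otimes\ell}$ be the set of sums of at most $(R-1)/L$ rank one terms of norm at most one. Let $\mathcal X_0\subset\mathcal X$ be a $(\sigma\Delta/100)$-net of size $\exp(\mathrm{poly}(n))$. Fix such a decomposition for each element of $\mathcal X_0$. For a test $f$, define
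$$d_f(Z)=\mathbb Ef(Z+\sigma G)-\mathbb Ef(Z+n\sigma G).$$
This function takes values in $[-1,1]$ and is $(1/\sigma)$-Lipschitz.

*Every distribution $\mathcal D$ on $\mathcal X_0$ has a polynomial size test $f$ with $\mathbb E_{X\sim\mathcal D}\,d_f(X)\ge\Delta$.* Draw $X_1,\dots,X_L$ independently from $\mathcal D$. Let $\widetilde X_h$ be the result of perturbing the unit vectors in the decomposition of $X_h$. Then $\mathbb E\|\widetilde X_h-X_h\|=O(R\rho)=o(\sigma)$.

Let $F(y)$ sample a random spike $t$, run the algorithm on $w_*t+y$, and accept if some output is within $\varepsilon$ of $w_*t$. With $s_h=n^{h-L}$, consider the hybrids
$$H_h=\sum_{h'<h}s_{h'}X_{h'}+\sum_{h'\ge h}s_{h'}\widetilde X_{h'}+s_h\sigma G,\qquad h=1,\dots,L+1.$$
The tensor $w_*t+H_1$ is a smoothed instance of rank at most $R$, whose noise has norm at most $\eta$ with high probability. So $\mathbb EF(H_1)\ge2/3-o(1)$.

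In $H_{L+1}$ the noise is $n\sigma G$. This hides $w_*t$ up to total variation $0.01$. An output independent of $t$ is within $\varepsilon$ of $w_*t$ with probability $e^{-\Omega(n)}$. So $\mathbb EF(H_{L+1})\le0.01+o(1)$.

To pass from $H_h$ to $H_{h+1}$, first replace $\widetilde X_h$ by $X_h$, which costs $o(1)$ in total variation. Then replace $X_h+\sigma G$ by $X_h+n\sigma G$. For some $h$, the second step lowers the acceptance probability by at least $\Delta$. By averaging, we can fix the sum $W$ of the other levels so that this remains true. Take $f(y)=F(W+s_hy)$.

*One test for all tensors.* By the minimax theorem, some distribution over these tests has $\mathbb E_fd_f(X)\ge0.99\Delta$ for every $X\in\mathcal X_0$. Sample polynomially many tests from it, and let $d$ be the average of their functions $d_f$. By Hoeffding's inequality, a union bound over $\mathcal X_0$, and the Lipschitz bound, some such sample gives $d(X)\ge0.9\Delta$ for all $X\in\mathcal X$.

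Hardwire this sample. Given $Z$, estimate $d(Z)$ to within $\Delta/10$, with exponentially small failure probability. Say that $Z$ *passes* if the estimate is at least $0.7\Delta$. Every $X\in\mathcal X$ passes with probability $1-o(1)$.

Now let $Z=Y+n^{-b}G$ for an arbitrary $Y$. The two terms of $\mathbb E\,d_f(Z)$ evaluate $f$ on Gaussians with the same mean, whose variances have ratio at most $1+n^2/N^2$. Their total variation distance is $O(\sqrt N\,n^2/N^2)=o(1)$. So $\mathbb E\,d(Z)=o(1)$. Markov's inequality for $d+1$ gives
$$\Pr[d(Z)\ge0.6\Delta]\le1-\Delta/2+o(1).$$
Thus $Z$ fails to pass with probability at least $\Delta/3$.

Finally, let $m=\lceil15/\Delta\rceil$. Given a tensor in $(\mathbb R^{mn})^{\otimes\ell}$, accept if all $m$ of its diagonal $n\times\cdots\times n$ blocks pass. Each block of a tensor as in condition 1 lies in $\mathcal X$. The blocks of $Y+n^{-b}G$ have independent noise, so they all pass with probability at most $(1-\Delta/3)^m<0.01$. ∎

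## Appendix A. Proof of Lemma 2.1

We work with the perturbed vectors before normalization. With probability $1-e^{-\Omega(n)}$ they all have norm at most $3$, so normalizing costs only a constant factor. We use two facts.

First, the least singular value of a matrix with $r$ columns is at least $r^{-1/2}$ times the least distance from a column to the span of the others. This is the leave-one-out bound of [BCMV14].

Second, a polynomial $P$ of degree $d$ in Gaussian variables satisfies $\Pr[|P|\le s(\mathbb EP^2)^{1/2}]=O(ds^{1/d})$ [CW01]. Suppose the variables are perturbed coordinates, and the degree $d$ part of $P$ is multilinear with a coefficient vector of norm at least one. Then $\mathbb EP^2\ge(\rho^2/n)^d$, because multilinear monomials of degree $d$ in standard Gaussians are orthonormal and are orthogonal to all polynomials of lower degree. So for $d\le\ell+1$,
$$|P|\ge(\rho/n)^{O(\ell^2)}\quad\text{with probability at least }1-n^{-3\ell}. \tag{7}$$
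We apply (7) to $O(R^2)$ polynomials and take a union bound.

Part 3 is a direct case of (7). For part 1, note that $R\le n^{\ell-m}$. Choose a unit vector $\nu$ orthogonal to all columns other than $x_i$, depending only on those columns. Apply (7) to $\langle\nu,x_i\rangle$.

For part 2, choose two disjoint sets of $n_0=\lfloor n/2\rfloor$ coordinates in each mode. Write $p',q'$ for restrictions to the first set in every mode, and $p'',q''$ for restrictions to the second. A coordinate projection maps the column of the pair $\{i,j\}$ to
$$C_{ij}=(p_i'\otimes p_j''-p_j'\otimes p_i'')\otimes(q_i'\otimes q_j''-q_j'\otimes q_i''),$$
which lies in a space of dimension $n_0^{2m}$.

For an index $h$, consider the tensors in which one of the two $p$-slots holds the corresponding restriction of $p_h$, and one of the two $q$-slots holds that of $q_h$. They form four subspaces, each of dimension at most $n_0^m$. Let $V_h$ be their sum. Every $C_{hg}$ lies in $V_h$.

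Fix $\{i,j\}$. Every other pair contains an index outside $\{i,j\}$, so its projected column lies in $V=\sum_{h\ne i,j}V_h$. This space is independent of the vectors of components $i$ and $j$. Its dimension is at most $4Rn_0^m<n_0^{2m}$. Let $\nu$ be a unit vector orthogonal to $V$.

Condition on everything except the first restrictions of the vectors of component $i$ and the second restrictions of those of component $j$. In $\langle\nu,C_{ij}\rangle$, the term coming from $p_i'\otimes p_j''\otimes q_i'\otimes q_j''$ is multilinear of degree $2m$, with coefficient vector $\nu$. The other three terms have degrees at most $2$, $2m-2$ and $0$. These are smaller than $2m$, since $m\ge2$. So (7) bounds the distance from $C_{ij}$ to $V$, and hence the leave-one-out distance. ∎

## Appendix B. The Hard Instances Are Identifiable

**Proposition B.1.** Fix $\delta>0$ and let $R\le n^{\ell-1-\delta}$. Let $w\in[0,1]^R$ have $\max_iw_i=1$, let the $t_i$ be independent random spikes, and let $\|E\|=o(1)$. With high probability, every unit rank one tensor $u$ that maximizes $\langle T+E,u\rangle$ has $|\langle u,t_i\rangle|\ge1-o(1)$ for some $i$.

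**Proof.** If $w_1=1$, then $\langle T,t_1\rangle$ has mean $1$ and variance at most $R/N$. So the maximum is at least $1-o(1)$ with high probability.

We use the standard bound on the norm of a Gaussian matrix, with a union bound over subsets. With high probability, for every $k$, any $k$ of the vectors in one mode form a matrix of operator norm at most $1+C\sqrt{k\log n/n}$.

For a unit rank one tensor $u$, let $z_1\ge z_2\ge\cdots$ be the values $|\langle u,t_i\rangle|$ in sorted order. Hölder's inequality across the $\ell$ modes gives
$$\sum_{i\le k}z_i^{2/\ell}\le\Big(1+C\sqrt{k\log n/n}\Big)^2,\qquad\text{and so}\qquad z_k\le\Big(\frac{C'\log n}{\min(k,n)}\Big)^{\ell/2}.$$
The first $\sqrt n$ terms therefore contribute at most $(1+o(1))z_1^{1-2/\ell}$ to $\langle T,u\rangle$. The terms with $\sqrt n<k\le n$ contribute $o(1)$, since $\ell\ge3$.

The remaining terms have sum of squares at most $R(C'\log n/n)^\ell\le n^{-1-\delta/2}$. Conditioned on the spikes up to sign, their signs are independent and uniform. By Hoeffding's inequality, they contribute at most $n^{-\delta/8}$, except with probability $2\exp(-n^{1+\delta/4}/2)$.

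Take a union bound over an $n^{-2\ell}$-net of the unit rank one tensors, which has size $\exp(O(n\log n))$. We obtain $\langle T+E,u\rangle\le(1+o(1))z_1^{1-2/\ell}+o(1)$ for all $u$. So any maximizer has $z_1\ge1-o(1)$. ∎
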